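\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cW}{\mathcal{W}}
\allowdisplaybreaks

\begin{document}

\title{Sublinear Worst-Case Leakage Is as Good as Perfect Secrecy for $\epsilon$-Error Wireline Networks with a Vanishing-Rate Common Key}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study secure network coding with arbitrary non-linear codes, vanishing error probability, and a key of vanishing rate shared by all nodes. We prove that for every wireline network and every family of wiretap sets, perfect secrecy has the same rate region as weak secrecy measured by the R\'enyi divergence of order $\infty$. No finite order has this property: for each one we construct an acyclic network on which exponentially small leakage of that order allows rates that perfect secrecy does not. This settles the secrecy half of a conjecture of Mojahedian, Gohari and Aref. It is false for mutual information, as it was stated, and true for worst-case leakage.
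\end{abstract}

\section{Introduction}

A secure network code can be asked to leak a vanishing fraction of the messages (weak secrecy), a vanishing number of bits (strong secrecy), or nothing at all (perfect secrecy). The first two requirements are inequalities, and random coding is well suited to them. The third is a system of exponentially many exact equations, which must be satisfied jointly by nodes that do not see one another's messages or randomness. The usual way to satisfy them is to use a linear code. It is therefore natural to ask whether some approximate requirement has the same capacity as perfect secrecy when codes are unrestricted.

Maurer and Wolf \cite{MW} showed that weak secrecy can be upgraded to strong secrecy in key agreement. Mojahedian, Gohari and Aref \cite{MGA} did the same for wireline networks, using additional shared keys of vanishing rate. For linear codes they went on to perfect secrecy and zero error, and they conjectured that the $\epsilon$-error weakly secure region equals the zero-error perfectly secure region for general codes. They had earlier passed from weak to perfect secrecy, with $\epsilon$-error, in index coding \cite{MAG}, where a single transmitter knows all messages and keys. For the wiretap networks of Cai and Yeung \cite{CY} and their generalizations, Chan and Grant \cite{CG} and Jalali and Ho \cite{JH} studied rate regions through entropy functions. Chan and Grant point out the difficulty of characterizing the region with exactly zero leakage, even implicitly, and treat the linear case. Later work includes reductions between secure network coding and secure index coding \cite{OKVY} and the upgrading of a particular scheme to perfect secrecy \cite{SL}. We know of no earlier method that produces perfect secrecy from a general non-linear network code.

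\textbf{Our contribution:}
Weak secrecy bounds the \emph{mean} of the information density between the messages and the eavesdropper's view by $o(n)$. Suppose that we bound its \emph{maximum} by $o(n)$ instead. This requirement is still loose. The eavesdropper may read $o(n)$ message bits outright, and the total variation distance from independence may tend to one.

Our main result (Theorem~\ref{thm:main}) is that this requirement has the same rate region as perfect secrecy. The network may have cycles, many sources, arbitrary shared keys, randomized relays and any family of wiretap sets. Two conditions apply throughout: decoding is $\epsilon$-error, and all nodes share a key, whose rate may vanish. More generally, leakage of rate $\lambda$ in the R\'enyi divergence of order $\alpha$ is removed exactly by additional common key of rate $\lambda+O(1/\alpha)$. As consequences, strong secrecy with an explicit exponent always yields perfect secrecy, and so does ordinary weak secrecy for quasi-uniform codes and for codes randomized at a single source (Corollary~\ref{cor}).

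Theorem~\ref{thm:sharp} shows that the order $\infty$ cannot be lowered and that the term $O(1/\alpha)$ is optimal up to a constant factor. In particular, the conjecture of \cite{MGA} is false.

The closest antecedent of our proof is the equality of exact and $\infty$-R\'enyi common information, due to Yu and Tan \cite{YT20} and building on \cite{KLE}. There, a target distribution is split into an approximation and a rarely used residual, and the residual is sampled from variable-length common randomness. We start from the same splitting. In a network, however, the residual depends on messages that no single node knows, keys and links have fixed lengths, and several eavesdroppers must be handled together. For the first difficulty we use coset coding \cite{OW} as it is used for memories with defective cells \cite{KT}. For Theorem~\ref{thm:sharp} we adapt the conditional inequality of Zhang and Yeung \cite{ZY} and the geometric example of Kaced and Romashchenko \cite{KR}.

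\textbf{Notation:}
Capital letters are random variables, $[N]=\{1,\dots,N\}$, and logarithms are binary. Binary strings are added modulo two. We write $\|p-q\|$ for total variation distance. For $1<\alpha<\infty$, the R\'enyi divergence is
\[
D_\alpha(p\|q)=\frac1{\alpha-1}\log\sum_x p(x)^\alpha q(x)^{1-\alpha}.
\]
It is non-decreasing in $\alpha$. Its limits are the KL divergence $D_1$ and $D_\infty(p\|q)=\log\max_{x:p(x)>0} p(x)/q(x)$.

\section{Definitions}

A wireline network is a finite directed graph, possibly with cycles, in which link $e$ is error-free and has finite capacity $\kappa_e$. Each message in $\bM=(M_1,\dots,M_t)$ is held by some nodes and demanded by some nodes, called sinks. Each of the keys $K_0,K_1,\dots,K_\Delta$ is held by some nodes, and the \emph{common key} $K_0$ is held by all of them. Messages and keys are uniform binary strings. Every node also has a private random variable with an arbitrarily large finite alphabet. All these variables are mutually independent. The alphabet of $\bM$ is $\cM$.

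A code is a fixed finite schedule of transmissions, followed by decoding. In each transmission, the tail of a link sends a binary string of fixed length. The string is any function of the node's messages, keys, private randomness and previously received strings.

There is a family $\cW$ of sets of links, called wiretap sets. For $E\in\cW$, let $\bC_E$ be the string of all bits sent on the links of $E$, and let $\cC_E$ be the set of all binary strings of that length. We write $p_E(c)$ for the pmf of $\bC_E$, and $p_E(c|m)$ for its pmf given $\bM=m$. The setting of \cite{MGA} has one wiretap set.

\medskip
\underline{Decoding condition:}

A sequence of codes with blocklengths $n\to\infty$ \emph{achieves} the tuple $(R_1,\dots,R_t;r_0,\dots,r_\Delta)$ if $M_i$ has $nR_i+o(n)$ bits, $K_j$ has at most $nr_j+o(n)$ bits, link $e$ carries at most $n\kappa_e+o(n)$ bits, and the probability that some sink errs tends to zero. Thus $r_0=0$ permits a common key of vanishing rate. We measure the size of the problem by
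\[
\sigma=\sum_{i=1}^t R_i+\max_{E\in\cW}\sum_{e\in E}\kappa_e ,
\]
so that $|\cM||\cC_E|\le 2^{n\sigma+o(n)}$ for all $E\in\cW$.

\medskip
\underline{Secrecy conditions:}

For $1\le\alpha\le\infty$, the \emph{leakage of order $\alpha$} of a code is
\[
L_\alpha=\max_{E\in\cW}D_\alpha\big(p_{\bM\bC_E}\,\|\,p_{\bM}\,p_{\bC_E}\big).
\]
In particular, $L_1=\max_E I(\bM;\bC_E)$. We call $L_\infty$ the \emph{worst-case leakage}.
\begin{itemize}
\item[--] \emph{Perfect secrecy:} for every $E\in\cW$, the pmf $p_E(\cdot|m)$ does not depend on $m$.
\item[--] \emph{Strong secrecy:} $L_1\to0$.
\item[--] \emph{Weak secrecy of order $\alpha$:} $L_\alpha=o(n)$. Order one is ordinary weak secrecy.
\end{itemize}

\begin{remark}
For one wiretap set, $L_\infty$ is the maximal realizable leakage of \cite{IWK}. The condition $L_\infty=o(n)$ says that no observation raises the probability of any message above $2^{o(n)}/|\cM|$. It follows from differential privacy with parameter $o(n)$, that is, from $p_E(c|m)\le2^{o(n)}p_E(c|m')$ for all $E,c,m,m'$.
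\end{remark}

\section{Main Results}

\subsection{Results for general networks}

\begin{theorem}[From worst-case leakage to perfect secrecy]\label{thm:main}
Consider any wireline network and any family of wiretap sets. Let $1<\alpha\le\infty$ and $\lambda\ge0$. Suppose that $(R_1,\dots,R_t;r_0,r_1,\dots,r_\Delta)$ is achieved by codes with $L_\alpha\le n\lambda+o(n)$. Then
\[
\Big(R_1,\dots,R_t;\ r_0+\lambda+\frac{\sigma}{\alpha},\ r_1,\dots,r_\Delta\Big)
\]
is achieved by perfectly secure codes. In particular, with vanishing error and a common key of vanishing rate allowed, weak secrecy of order $\infty$ and perfect secrecy have the same rate region.
\end{theorem}

The proof uses a sampling lemma from Appendix~\ref{app}.

\begin{proof}
\textbf{High level structure of the proof:}
We first make the laws of the view under different messages agree up to a factor $1+o(1)$. We then make them agree exactly, for one wiretap set at a time.

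For this we run the code in many blocks. In a few secret blocks, the tapped links carry a sample that cancels the bias of an ordinary block. Its law depends on all the messages of that block, which the tails of these links need not know. We therefore let the common key choose both the sample \emph{and those messages}, and the sources adapt to this choice through a coset code. Since the key has fixed length, it can pay for only a limited number of such blocks. When they are used up, the network stops sending data, in a way that the eavesdropper cannot detect.

\textbf{Some definitions:}
Call a sequence of codes \emph{flat} if every private random variable is a uniform binary string of length $O(n)$ and, for some $\eta=\eta_n\to0$,
\begin{equation}\label{eq:flat}
|p_E(c|m)-p_E(c|0)|\le\eta\,p_E(c|0)\qquad\text{for all }E,m,c.
\end{equation}
Here $0$ is the all-zero message tuple. Call a code \emph{perfect for $E$} if $p_E(\cdot|m)$ does not depend on $m$.

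\textbf{Formal proof:}

\textbf{Step 1: Reduction to flat codes.}
We claim that
\begin{equation}\label{eq:dom}
p_E(c|m)\le\Lambda\Big(p_E(c)+\frac1{|\cC_E|}\Big)\qquad\text{for all }E,m,c,
\end{equation}
where $0\le\log\Lambda\le n\mu+o(n)$ and $\mu=\lambda+\sigma/\alpha$. For $\alpha=\infty$, take $\Lambda=2^{L_\infty}$. For finite $\alpha$, keeping one term of the sum that defines $D_\alpha$ gives $p_E(c|m)^\alpha\le 2^{(\alpha-1)L_\alpha}|\cM|\,p_E(c)^{\alpha-1}$. Hence
\[
p_E(c|m)\le 2^{L_\alpha}\big(|\cM||\cC_E|\big)^{1/\alpha}\;p_E(c)^{1-1/\alpha}\Big(\frac1{|\cC_E|}\Big)^{1/\alpha},
\]
and \eqref{eq:dom} follows because $x^{1-1/\alpha}y^{1/\alpha}\le x+y$. From here on, \eqref{eq:dom} is the only secrecy property that we use.

We may assume that every $R_i$ is positive. Indeed, a message of $o(n)$ bits can be replaced in the code by fresh bits of $K_0$ and then dropped, and \eqref{eq:dom} survives by averaging over it. By Lemma~\ref{lem:flat}, there is a flat sequence achieving the given tuple with $r_0$ replaced by $r_0+\mu$.

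It now suffices to prove the following claim and apply it to each $E\in\cW$ in turn.

\emph{Claim. Given a flat sequence and $E\in\cW$, there is a flat sequence achieving the same tuple that is perfect for $E$ and for every wiretap set for which the given sequence is perfect.}

\textbf{Step 2: Construction of the new code.}
Take a code of the given sequence, with large blocklength $n$ and error probability $P_e$. Choose $\epsilon=\epsilon_n$ to be a power of $1/2$ that tends to zero so slowly that
\begin{equation}\label{eq:slow}
\eta/\epsilon^3\to0,\qquad P_e/\epsilon^2\to0,\qquad n\epsilon^2\to\infty.
\end{equation}
Put $N=1/\epsilon^2$ and $k=2/\epsilon$. The new code consists of $N$ blocks and has blocklength $nN$.

For $u\in\cM$, write $T(c|u)=p_E(c|u)$ and $Q(c)=p_E(c|0)$, and define
\[
G(c|u)=Q(c)+\Big(\frac1\epsilon-1\Big)\big(Q(c)-T(c|u)\big).
\]
Then $G(\cdot|0)=Q$, and by \eqref{eq:flat},
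\begin{equation}\label{eq:split}
(1-\epsilon)T(c|u)+\epsilon\, G(c|u)=Q(c),\qquad |G(c|u)-Q(c)|\le\frac\eta\epsilon\,Q(c).
\end{equation}
Since $\eta<\epsilon$, each $G(\cdot|u)$ is a pmf. Let $b=O(n)$ be the total length of the keys and private strings of the old code. The values of $T$ are multiples of $2^{-b}$. So are those of $G$, because $1/\epsilon$ is an integer. Therefore $\log|\cM|+b=O(n)$ fair bits generate exactly a pair $(U,C^*)$ with $U$ uniform on $\cM$ and $C^*\sim G(\cdot|U)$.

\emph{Keys.} Each block has its own independent copy of the old keys and private strings. In addition, the common key contains $N$ independent Bernoulli($\epsilon$) flags and $k$ independent pairs $(U,C^*)$. This addition has $N\log(1/\epsilon)+O(kn)=o(nN)$ bits.

\emph{Types of blocks.} We classify the blocks in order. If fewer than $k$ correction blocks precede block $j$, then it is a \emph{correction} block when its flag is $1$ and a \emph{data} block when its flag is $0$. If $k$ correction blocks precede it, it is \emph{idle}. Let $J\subseteq[N]$ be the set of correction blocks, enlarged to size exactly $k$ by adding the smallest other indices. Assign the $k$ pairs to the elements of $J$ in order, and call them $(U_j,C_j^*)$, $j\in J$.

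\emph{Coset code.} Identify the alphabet of the old message $M_i$ with a finite field. It has at least $N$ elements, since $R_i>0$ and $N\le n$. Fix distinct elements $\beta_{i1},\dots,\beta_{iN}$. The new $i$-th message consists of $N-k$ field elements, which are the coefficients of degrees $k,\dots,N-1$ of a polynomial $f_i$. The $k$ lower coefficients are the unique solution of
\[
f_i(\beta_{ij})=\text{the $i$-th component of }U_j,\qquad j\in J.
\]
Extend the definition of $U_j$ to all $j\in[N]$ by $U_j=(f_1(\beta_{1j}),\dots,f_t(\beta_{tj}))$. Every holder of the $i$-th message can compute $f_i$ from that message and the common key.

\emph{Transmission.} In a data block $j$, the network runs the old code on the messages $U_j$. In a correction block $j$, the links of $E$ carry $C_j^*$ and all other links carry zeros. In an idle block, the network runs the old code on the messages $0$.

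The link and key constraints hold as before. The message rates are multiplied by $1-k/N=1-2\epsilon\to1$.

\textbf{Step 3: Reliability and secrecy analysis.}
Fix the new message tuple $m$ and the flags. The map from $(U_j)_{j\in J}$ to the lower coefficients of $f_1,\dots,f_t$ is a bijection, so these coefficients are uniform. Consequently, \emph{the law $\pi_m$ of $(U_1,\dots,U_N)$ does not depend on the flags}, and each $U_j$ is uniform on $\cM$.

\emph{Reliability.} If no block is idle, a sink that demands message $i$ obtains $f_i(\beta_{ij})$ from the common key in the correction blocks and from the old decoder in the data blocks. It then interpolates $f_i$. An idle block requires at least $k=2/\epsilon$ flags equal to $1$. The number of such flags has mean $1/\epsilon$ and variance at most $1/\epsilon$. By Chebyshev's inequality and the union bound, the error probability is at most $\epsilon+NP_e$, which tends to zero by \eqref{eq:slow}.

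\emph{Secrecy for $E$.} Given the flags and $(U_1,\dots,U_N)=(u_1,\dots,u_N)$, the views in the $N$ blocks are independent. The view in block $j$ has law $V_j(\cdot|u_j)$, where $V_j$ is $T$, $G$ or $Q$ for a data, correction or idle block, respectively. The probability of the view $(c_1,\dots,c_N)$ given $m$ is therefore
\begin{equation}\label{eq:view}
\sum_{u_1,\dots,u_N}\pi_m(u_1,\dots,u_N)\ \mathbb{E}_{\rm flags}\prod_{j=1}^N V_j(c_j|u_j).
\end{equation}
The type of block $j$ depends only on the first $j$ flags. Given the first $j-1$ flags, either the block is idle, or it is a correction block with probability $\epsilon$ and a data block otherwise. In both cases, by \eqref{eq:split},
\[
\mathbb{E}\big[V_j(c_j|u_j)\,\big|\,\text{the first $j-1$ flags}\big]=Q(c_j).
\]
Applying this for $j=N,N-1,\dots,1$ shows that \eqref{eq:view} equals $\prod_j Q(c_j)$ for every $m$. The new code is perfect for $E$.

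\textbf{Step 4: The other wiretap sets.}
Let $E'\in\cW$. Formula \eqref{eq:view} holds for $E'$ with the following three kernels. In a data block the kernel is $p_{E'}(\cdot|u)$. In an idle block it is $p_{E'}(\cdot|0)$. In a correction block it is the marginal of $G(\cdot|u)$ on $E\cap E'$, with zeros on $E'\setminus E$.

By \eqref{eq:flat} and \eqref{eq:split}, each kernel lies pointwise between $1-\eta/\epsilon$ and $1+\eta/\epsilon$ times its value at $u=0$. Hence the law of the view given $m$ lies between $(1-\eta/\epsilon)^N$ and $(1+\eta/\epsilon)^N$ times a pmf that does not depend on $m$. Since $N\eta/\epsilon\to0$, and the private strings have length $O(nN)$, the new sequence is flat.

Finally, suppose that the old code is perfect for $E'$. Then the marginal of $T(\cdot|u)$ on $E\cap E'$ does not depend on $u$, and so neither does that of $G(\cdot|u)$. None of the three kernels depends on $u$, so the new code is perfect for $E'$. This proves the claim and the theorem.
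\end{proof}

We next give three situations in which the usual metrics already suffice. Call a code \emph{quasi-uniform} if, for each $E\in\cW$, both $\bC_E$ and $(\bM,\bC_E)$ are uniform on their supports. Binary linear codes are examples. Call a code \emph{centrally randomized} if one node holds all messages and keys, and no other node with outgoing links holds a message or uses private randomness. This covers all codes, linear or not, for a single-source wiretap network with deterministic relays and no keys.

\begin{corollary}[From the usual metrics to perfect secrecy]\label{cor}
With vanishing error and a common key of vanishing rate allowed, a tuple is achieved by perfectly secure codes whenever it is achieved by
\begin{itemize}
\item[(a)] codes with $\|p_{\bM\bC_E}-p_{\bM}p_{\bC_E}\|\le2^{-n\sigma+o(n)}$ for all $E\in\cW$, or
\item[(b)] quasi-uniform codes with $L_1=o(n)$, or
\item[(c)] centrally randomized codes with $L_1=o(n)$.
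\end{itemize}
The resulting codes need not be quasi-uniform or centrally randomized.
\end{corollary}

\begin{proof}
(a) We have $p_E(c|m)\le p_E(c)+|\cM|2^{-n\sigma+o(n)}$. This gives \eqref{eq:dom} with $\mu=0$.

(b) The information density $\imath_E(m,c)=\log\big(p_E(c|m)/p_E(c)\big)$ is constant on the support, so $L_\infty=L_1$.

(c) Let $\ell=\sqrt{n(L_1+1)}=o(n)$. The negative part of $\imath_E$ has mean at most $1$, because $-x\log x\le1$ on $[0,1]$. Markov's inequality gives $\mathbb{P}(\imath_E>\ell)\le(L_1+1)/\ell\to0$.

The central node can compute every $\bC_E$ before transmission. Let it replace the messages and its private randomness by fresh independent copies if $\imath_E>\ell$ for some $E$, and also if an independent private coin of bias $1/n$ comes up. The error probability still vanishes. A run on the fresh copies has a view with law $p_E$, independent of $\bM$ and of the coin. The new laws therefore satisfy
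\[
\tfrac1n\,p_E(c)\le p'_E(c|m)\le(2^\ell+1)\,p_E(c).
\]
Hence the new code has $L_\infty\le\log(n(2^\ell+1))=o(n)$, and Theorem~\ref{thm:main} applies.
\end{proof}

\begin{remark}
It matters that the taps are noiseless. Suppose that the eavesdropper sees a single binary link through a binary symmetric channel with crossover probability $0<p<1/2$. Give each message $\lceil n^2(2-2p)^n\rceil$ random codewords and send one of them at random. By the Chernoff bound, this achieves every rate below $-\log(1-p)$ with bounded $L_\infty$. But the channel matrix is invertible, so perfect secrecy makes the transmitted word independent of the message. The rate is then at most the key rate.
\end{remark}

\subsection{Result for finite orders}

\begin{theorem}[No finite order suffices]\label{thm:sharp}
For every integer $\alpha\ge2$ there are an acyclic network with three messages, keys $K_0,K_1$ and one wiretap set, and rates $R_1,R_2,R_3,r_1$ with $\sigma\le30\alpha+206$, such that:
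\begin{itemize}
\item[(i)] with $r_0=0.01$, the tuple is achieved by codes whose leakage $L_\alpha$ tends to zero exponentially in $n$;
\item[(ii)] it is achieved by perfectly secure codes, even with vanishing error, only if $r_0>0.05$.
\end{itemize}
\end{theorem}

Since $L_1\le L_\alpha$, this disproves the conjecture of \cite{MGA}. It also shows that $\sigma/\alpha$ in Theorem~\ref{thm:main} cannot be improved by more than a constant factor. Moreover, by Theorem~\ref{thm:main}, the tuple in (i) is not achievable with weak secrecy of order $25\sigma$. So there are infinitely many orders no two of which are equivalent on all wireline networks.

\begin{proof}
\textbf{Step 1: The network.}
Let $s=3\alpha+20$ and $q=2^s$, and set
\[
R_1=R_2=s+3,\qquad R_3=2s-6+\log\big(7(q-2)\big),\qquad r_1=2s.
\]
Write $R=R_1+R_2+R_3=4s+\log(7(q-2))$. There are two \emph{samplers}, a \emph{hub} and a \emph{mixer}, which hold $K_1$ and no message. There are also three \emph{encoders}, and encoder $i$ holds $M_i$. The links are as follows.
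\begin{itemize}
\item For $i=1,2$, sampler $i$ has a link of capacity $R_i$ to encoder $i$ and a link of capacity $s$ to the hub.
\item The hub has a link of capacity $R_3$ to encoder 3, and a link $B$ of capacity $\kappa_B=\log\big(21\binom q3\big)+0.01$ to the mixer.
\item The mixer has one outgoing link $D$, of capacity $\kappa_D=\log\big(512\binom q3\big)+0.01$.
\item For $i=1,2,3$, encoder $i$ has one outgoing link $Y_i$, of capacity $R_i$.
\end{itemize}
We use the same letter for a link and the string it carries. Each of $D,Y_1,Y_2,Y_3$ enters its own relay, which has links of the same capacity to the sinks that receive it in the table below. For each $(i,j)\in\{(1,2),(2,1)\}$ there are three sinks, and $F_i$ and $P_i$ are links from the hub.
\begin{center}
\begin{tabular}{llll}
\hline
Sink & Holds, besides $K_0$ & Receives & Demands\\
\hline
$\mathrm{I}_i$ & $K_1$ & $Y_i$, and $F_i$ of capacity $s$ & $M_i$\\
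$\mathrm{II}_i$ & nothing & $Y_i$, $D$, and $P_i$ of capacity $\log3$ & $M_i$\\
$\mathrm{III}_i$ & $K_1,M_i$ & $Y_1,Y_2,Y_3,D$ & $M_j,M_3$\\
\hline
\end{tabular}
\end{center}
The eavesdropper sees $\bY=(Y_1,Y_2,Y_3)$. Thus $\sigma=2R\le10s+6=30\alpha+206$.

\textbf{Step 2: Proof of (i).}
We describe one of $n$ letters. The key $K_1$ supplies a uniform polynomial $f$ of degree at most one over $\mathbb{F}_q$. Write field elements as $s$-bit strings, and let $g(x)$ be the first three bits of $f(x)$. A \emph{point} is a pair $(x,v)\in\mathbb{F}_q\times\{0,1\}^3$. It is \emph{true} if $v=g(x)$ and \emph{false} otherwise.

Sampler $i$ privately draws a uniform position $x_i$. It sends $x_i$ to the hub and the true point $a_i=(x_i,g(x_i))$ to encoder $i$. We call $x_1=x_2$ a \emph{collision}. The hub sets $\tilde x_2=x_1+1$ in a collision and $\tilde x_2=x_2$ otherwise. It then selects one of the $7(q-2)$ false points whose position is neither $x_1$ nor $\tilde x_2$. These selections are made for all $n$ letters together, as an injective function of $\lfloor n\log(7(q-2))\rfloor$ fair private bits.

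Link $D$ carries the \emph{unordered} set consisting of the false point and the true points at $x_1$ and $\tilde x_2$. There are at most $512\binom q3$ such sets. Given $f$ there are at most $21\binom q3$, so the hub can describe the set to the mixer on $B$. Both links also carry the collision indicators of the $n$ letters. These are independent Bernoulli($1/q$) bits, so they fit into $0.01n$ bits except with vanishing probability. Link $F_i$ carries $x_i$, and $P_i$ says which of the three points is $a_i$.

For $i=1,2$, let the pad $A_i$ consist of the $n$ points $a_i$. Let the pad $A_3$, which the hub sends to encoder 3, consist of the hub's private bits and the last $s-3$ bits of $f(x_1)$ and of $f(\tilde x_2)$ in each letter. The common key selects a shift $(S_1,S_2,S_3)\in\cM$ uniformly from a fixed list of $2^{\lfloor0.01n\rfloor}$ shifts. Encoder $i$ sends
\[
Y_i=M_i+A_i+S_i.
\]

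Sinks $\mathrm{I}_i$ and $\mathrm{II}_i$ recover $A_i$ directly. Sink $\mathrm{III}_i$ computes $A_i$ from $M_i$ and $Y_i$, and uses $f$ to identify the false point in each set. In a collision $a_j=a_i$, and otherwise $a_j$ is the other true point. In either case the sink knows $x_1$ and $\tilde x_2$, so it recovers all three pads. The error probability therefore vanishes.

The values of $f$ at two distinct positions are independent and uniform. Hence $A_3$ is uniform and independent of $(A_1,A_2)$. In each letter, the density of $(a_1,a_2)$ with respect to the uniform law is $1$ if $x_1\neq x_2$, is $8$ if $a_1=a_2$, and is $0$ otherwise. The density $\varphi$ of $(A_1,A_2,A_3)$ thus has, under the uniform law, the moments
\[
\mathbb{E}\,\varphi^d=\Big(1+\frac{8^{d-1}-1}{q}\Big)^n\le\gamma^{\,d-1},\qquad d=1,\dots,\alpha,\qquad \gamma=(1+2^{-20})^n.
\]
Since $\bY$ is uniform, $L_\alpha$ is the divergence of order $\alpha$ of the shifted pad from the uniform law. By Lemma~\ref{lem:moment}, some list of shifts makes it $O(\gamma\,2^{-0.01n})$, which is exponentially small.

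\textbf{Step 3: Entropy bounds for an arbitrary code.}
Take perfectly secure codes achieving the tuple with common key rate $r_0$. Fix the private randomness of the mixer, the relays and the sinks at values that do not increase the error probability. This does not affect $\bY$. We write $\lesssim$ and $\gtrsim$ for inequalities up to $o(n)$, and put $Z=(K_0,K_1)$. Since $D$ is now a function of $(Z,B)$,
\begin{equation}\label{eq:caps}
H(Z)\lesssim n(2s+r_0),\qquad H(D|Z)\lesssim n\kappa_B,\qquad H(D)\lesssim n\kappa_D.
\end{equation}
The tuple $(Z,D,F_1,F_2,P_1,P_2)$ is independent of $\bM$.

Let $S\subseteq[3]$, and suppose that $M_S=(M_i)_{i\in S}$ can be decoded with vanishing error from $Y_S$ and a variable $V$ independent of $M_S$. Fano's inequality gives $I(M_S;Y_S|V)\gtrsim n\sum_{i\in S}R_i$, while the link capacities give $H(Y_S)\lesssim n\sum_{i\in S}R_i$. Hence
\begin{equation}\label{eq:fano}
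H(Y_S|V)\gtrsim n\sum_{i\in S}R_i,\qquad H(Y_S|M_S,V)=o(n).
\end{equation}
Apply this with $S=\{i\}$ and with $V=(Z,F_i)$, $V=(Z,F_i,D)$ and $V=(K_0,D,P_i)$ in turn. For $i=1,2$ we obtain
\begin{equation}\label{eq:three}
H(Y_i|M_i,Z)\lesssim ns,\qquad H(Y_i|Z,D)\gtrsim nR_i,\qquad H(Y_i|M_i,D)\lesssim n(\log3+r_0).
\end{equation}
Sinks $\mathrm{I}_1$ and $\mathrm{III}_1$ together decode $\bM$ from $(\bY,Z,F_1,D)$. So $H(\bY|\bM)=H(\bY)\gtrsim nR$. For sink $\mathrm{III}_i$, \eqref{eq:fano} with $S=\{j,3\}$ and $V=(Z,D,M_i,Y_i)$ gives $H(\bY|\bM,Y_i,Z,D)=o(n)$. Therefore
\begin{equation}\label{eq:big}
nR\lesssim H(Y_i,Z,D|\bM)\le H(Z,D)+H(Y_i|M_i,Z,D),\qquad i=1,2.
\end{equation}

\textbf{Step 4: Proof of (ii).}
Following the method of \cite{ZY}, keep $(Z,D)$ and draw $(M_1',Y_1')$ and $(M_2',Y_2')$ independently given $(Z,D)$, with the conditional laws of $(M_1,Y_1)$ and $(M_2,Y_2)$. Write $M'=(M_1',M_2')$ and $Y'=(Y_1',Y_2')$. Then $M'$ is independent of $(Z,D)$. We bound $H(Z|M',Y')$ from both sides. First, by \eqref{eq:three} and \eqref{eq:big},
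\begin{align}
H(Z|M',Y')&\ge H(Z|M',Y',D)\nonumber\\
&=H(Z|D)+H(Y'|M',Z,D)-H(Y'|M',D)\nonumber\\
&\ge H(Z|D)+\sum_{i=1}^2\big(H(Y_i|M_i,Z,D)-H(Y_i|M_i,D)\big)\nonumber\\
&\gtrsim 2nR-H(Z,D)-H(D)-2n(\log3+r_0).\label{eq:lower}
\end{align}

For $i=1,2$, the string $Y_i$ depends only on $M_i$, $Z$ and the private randomness of sampler $i$ and encoder $i$. In the original code, Bayes' rule thus gives
\[
p(z|m_1,m_2,y_1,y_2)=\frac{p(z)\,p(y_1|m_1,z)\,p(y_2|m_2,z)}{p(y_1,y_2)}.
\]
Here perfect secrecy has removed $(m_1,m_2)$ from the denominator at \emph{every} point, including points that are very unlikely in the code. The numerator is positive on the support of $(Z,M',Y')$, and hence so is the denominator. Entropy is at most cross-entropy. Using this twice,
\begin{align}
H(Z|M',Y')&\le-\mathbb{E}\log p(Z|M',Y')\nonumber\\
&=H(Z)+\sum_{i=1}^2H(Y_i|M_i,Z)+\mathbb{E}\log p(Y_1',Y_2')\nonumber\\
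&\le H(Z)+\sum_{i=1}^2H(Y_i|M_i,Z)-H(Y')\nonumber\\
&\lesssim H(Z)+2ns-n(R_1+R_2).\label{eq:upper}
\end{align}
The last line uses \eqref{eq:three} and $H(Y')\ge H(Y'|Z,D)=H(Y_1|Z,D)+H(Y_2|Z,D)$.

Combining \eqref{eq:caps}, \eqref{eq:lower} and \eqref{eq:upper} yields
\[
2R+R_1+R_2\le6s+2\log3+\kappa_B+\kappa_D+4r_0.
\]
The left side equals $10s+6+2\log(7(q-2))$. Since $\binom q3\le q^2(q-2)/6$, we conclude that
\[
4r_0\ge\log\frac{64\cdot49\cdot36}{9\cdot21\cdot512}-0.02=\log\frac76-0.02>0.2.\qedhere
\]
\end{proof}

\section{Conclusion}

We have determined which R\'enyi version of weak secrecy is equivalent to perfect secrecy on all wireline networks, under vanishing error and with a common key of vanishing rate. By Theorem~\ref{thm:main} the order $\infty$ is, and by Theorem~\ref{thm:sharp} no finite order is. In this setting, any gap between weak and perfect secrecy comes from rare executions that reveal a linear number of bits. The requirement of exact independence adds no further cost.

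Two questions remain. Our codes fail when an idle block occurs, so we do not know whether zero error can be preserved in passing from $L_\infty=o(n)$ to perfect secrecy. We also do not know whether the common key can be avoided.

\appendix
\section{Tools from random sampling}\label{app}

The arguments below are versions of subsampling \cite{New} and of R\'enyi resolvability \cite{YT19}. We prove them in the form that we need.

\subsection{Flattening a code}

\begin{lemma}\label{lem:flat}
Suppose that a tuple is achieved by codes satisfying \eqref{eq:dom} with $0\le\log\Lambda\le n\mu+o(n)$. Then the tuple with $r_0$ replaced by $r_0+\mu$ is achieved by a flat sequence.
\end{lemma}

\begin{proof}
Let $n$ be large, let $\theta=2^{-\lceil\log n\rceil}$, and put $w_E(c)=p_E(c)+1/|\cC_E|$. There are $2^{O(n)}$ triples $(E,m,c)$. We modify the code three times.

\emph{Shortening the private randomness.} Let $\nu$ be the number of nodes, and let $\tau=\theta^2/(\nu\max_E|\cC_E|)$. For any one node, the error probability and each $p_E(c|m)$ are expectations of $[0,1]$-valued functions of its private variable. Replace that variable by a uniform choice from a list of independent samples of it. Take the list size to be the least power of two that is at least $n^2/\tau^2$, which is $2^{O(n)}$. By Hoeffding's inequality, each expectation changes by more than $\tau$ with probability at most $2e^{-2n^2}$. So some list changes all of them by at most $\tau$. Doing this at each node in turn increases the error probability by at most $\theta^2$, and gives laws $p^{(1)}_E$ with
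\[
|p_E^{(1)}(c|m)-p_E(c|m)|\le\theta^2w_E(c).
\]

\emph{Shifting the messages.} Let $\Gamma$ be the least power of two that is at least $\Lambda n^2/\theta^4$, and draw $s_1,\dots,s_\Gamma$ independently and uniformly from $\cM$. Let $\log\Gamma\le n\mu+o(n)$ fresh bits of the common key select an index $l$. The network runs the code on $\bM+s_l$, and the sinks remove the shift. The error probability is unchanged, and the new law is
\[
p_E^{(2)}(c|m)=\frac1\Gamma\sum_{l=1}^\Gamma p_E^{(1)}(c|m+s_l).
\]
Fix $(E,m,c)$ and write $w=w_E(c)$. The summands are independent and lie in $[0,2\Lambda w]$. Their mean is within $\theta^2w$ of $p_E(c)$ and is at most $2w$. Their variance is therefore at most $4\Lambda w^2$. By Bernstein's inequality, the average differs from its mean by more than $\theta^2w$ with probability at most
\[
2\exp\Big(-\frac{\Gamma\theta^4}{10\Lambda}\Big)\le2e^{-n^2/10}.
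\]
We can thus fix the shifts so that $|p_E^{(2)}(c|m)-p_E(c)|\le2\theta^2w_E(c)$ for all $E,m,c$.

\emph{Adding a uniform component.} With probability $\theta$, decided by $\log(1/\theta)$ fresh bits of the common key, all nodes send independent fair private bits on all links. This adds at most $\theta$ to the error probability. The law becomes $p_E^{(3)}=(1-\theta)p_E^{(2)}+\theta/|\cC_E|$. Put $\bar p_E(c)=(1-\theta)p_E(c)+\theta/|\cC_E|$, which is at least $\theta w_E(c)$. Then
\[
|p_E^{(3)}(c|m)-\bar p_E(c)|\le2\theta\,\bar p_E(c)\qquad\text{for all }E,m,c.
\]
This gives \eqref{eq:flat} with $\eta=4\theta/(1-2\theta)\to0$. Every node now uses $O(n)$ fair private bits.
\end{proof}

\subsection{Shifting a pad}

\begin{lemma}\label{lem:moment}
Let $\alpha\ge2$ be an integer. Let $A$ be a random binary string whose density $\varphi$ with respect to the uniform law satisfies $\mathbb{E}\varphi^d\le\gamma^{d-1}$ for $d\in[\alpha]$. For every integer $\Gamma\ge\gamma$, there is a list of $\Gamma$ strings such that, if $S$ is drawn uniformly from the list and independently of $A$, then
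\[
D_\alpha(p_{A+S}\,\|\,\mathrm{uniform})\le\log\big(1+\alpha^{\alpha+1}\gamma/\Gamma\big).
\]
\end{lemma}

\begin{proof}
Draw $s_1,\dots,s_\Gamma$ independently and uniformly. The density of $A+S$ is $\bar\varphi(y)=\Gamma^{-1}\sum_l\varphi(y+s_l)$. Expand $\bar\varphi(y)^\alpha$ as a sum over $\alpha$-tuples of indices. A tuple with exactly $d$ distinct indices contributes at most $\Gamma^{-\alpha}\gamma^{\alpha-d}$ in expectation. There are at most $\alpha^\alpha\Gamma^d$ such tuples, and at most $\Gamma^\alpha$ when $d=\alpha$. Hence
\[
\mathbb{E}\,\bar\varphi(y)^\alpha\le1+\alpha^\alpha\sum_{d=1}^{\alpha-1}(\gamma/\Gamma)^{\alpha-d}\le1+\alpha^{\alpha+1}\gamma/\Gamma.
\]
Average over uniform $y$, and fix a list for which this average is at most its expectation.
\end{proof}

\end{document}
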